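# Safe Kernel Truncation for Optimal Transport Between Images of Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse and multi-scale Sinkhorn solvers delete the entries of the current plan that fall below a threshold $\theta$, and some never restore them. We study how small $\theta$ must be for $N$-pixel images whose largest and smallest intensities have a bounded ratio. No smoothness is assumed. First, we prove a uniform error bound for entropic potentials, for the cost $|x-y|^p$ with $p>1$ in any fixed dimension. For $p\ge2$, cell size $\ell$ and regularization $\varepsilon$, the bound is $\ell+\sqrt\varepsilon$ up to powers of $\log N$. Second, we deduce that thresholds with $\varepsilon\log(1/\theta)$ of this order never delete a pair used by an optimal plan, however many truncations and refinements are made. For $p=2$ and $\varepsilon\le\ell^2/\log N$, they keep $\tilde O(N^{3/2})$ pairs. Finally, for $p=2$ in the plane, we show that no better exponents hold for all contrast bounds. For every contrast bound above one, there are images on which a threshold applied to $n$ cells either keeps polynomially more than $n$ pairs or loses every optimal plan. The exponent tends to $3/2$ as the contrast bound grows.*

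## 1. Introduction

Optimal transport (OT) compares two images through a linear program with one variable for each pair of pixels. For $N$ pixels there are $N^2$ variables, but some optimal plan uses fewer than $2N$ of them. Much of the work on large problems therefore tries to predict a small subset of pairs that contains the optimal support.

Two sources of predictions are common. One is the solution on a coarser grid [11, 17, 20]. The other is the entropic plan computed by the Sinkhorn algorithm [7, 24], most of whose entries are tiny. The shielding method [22] and the stabilized sparse algorithm [23] revise their subsets as the computation proceeds. Other solvers avoid that expense. The multi-scale solver of GeomLoss builds a mask from the coarse potentials and then iterates on the masked pairs [10]; see also the account in [28]. Chen, Li and Lu [5] draw each new subset from the previous one, across both grid levels and regularization parameters, and they observe linear time and memory on images.

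A permanent deletion is justified only if the deleted pair is not needed later. The guarantee in [5, Theorem 4], which follows Weed [27], requires $\varepsilon$ to be smaller than the suboptimality gap of the linear program divided by about $N\log N$. Arc fixing in the style of Tardos [25] deletes a pair when its reduced cost exceeds about $N\varepsilon$. Neither gives a sparse subset in the working range, where $\varepsilon$ is comparable to the squared pixel size. The stability and convergence estimates of [2, 4, 9, 19] control errors in the mean, whereas a safe deletion needs control at every pair. Uniform rates for entropic potentials have been obtained under convexity assumptions on the measures [15], which images do not satisfy.

This paper studies permanent deletion for images of bounded contrast, which may have arbitrary edges, textures and noise. There are three contributions.

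1. For every $p>1$, we bound the error of coarse and entropic potentials in the maximum norm. For $p\ge2$ the bound is $\tilde O(\ell+\sqrt\varepsilon)$, with exponents independent of the dimension (Theorems 1 and 2).
2. We give thresholds under which the nested multi-scale scheme retains every optimal plan. They involve no suboptimality gap and allow inexact Sinkhorn iterations. For $p=2$ and a suitable schedule, they keep $\tilde O(N^{3/2})$ pairs (Theorem 3 and Corollary 1).
3. For $p=2$ in the plane, we show that these exponents are sharp in the limit of large contrast. Thresholds that keep nearly linearly many pairs fail in the worst case for every contrast bound above one (Theorem 4). A corresponding failure occurs without any coarsening (Theorem 5).

Section 2 fixes notation. Section 3 gives the uniform estimates, Section 4 applies them to the multi-scale scheme, and Section 5 presents the worst-case images. Section 6 concludes. The proofs are in the Appendix.

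## 2. Optimal Transport Between Images and Its Regularization

**Notations.** Let $Q=[0,1]^d$. For $\ell=2^{-k}$ with $k\ge1$, let $X_\ell$ be the set of centers of the $\ell^{-d}$ dyadic cells of side $\ell$. The pixel size is $h$, the number of pixels is $N=h^{-d}$, and always $\ell\ge h$. We write $\operatorname{osc}w=\max_Qw-\min_Qw$. The notation $\tilde O$ hides powers of $\log N$, and $\asymp$ means equality up to constant factors.

### 2.1. The Unregularized Problem

An *image* is a probability vector on $X_h$. Its *contrast* is the ratio of its largest entry to its smallest. Throughout, $\mu$ and $\nu$ are images of contrast at most $\Lambda$. Their cell masses $\mu^\ell,\nu^\ell$ on $X_\ell$ also have contrast at most $\Lambda$.

Fix $p>1$ and put
$$c(x,y)=|x-y|^p,\qquad q=\min(p,2).$$
Let $\mathrm{OPT}$ be the minimum of $\langle c,P\rangle$ over the couplings $P$ of $\mu$ and $\nu$. Kantorovich duality [26] provides optimal potentials that are *conjugate*:
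$$\varphi(x)=\min_{y\in Q}\,[c(x,y)-\psi(y)],\qquad \psi(y)=\min_{x\in Q}\,[c(x,y)-\varphi(x)].$$
We fix any such pair. The *reduced cost*
$$r(x,y)=c(x,y)-\varphi(x)-\psi(y)$$
is nonnegative and Lipschitz on $Q\times Q$. Every coupling satisfies $\langle r,P\rangle=\langle c,P\rangle-\mathrm{OPT}$. In particular, $r$ vanishes on the support of every optimal plan.

### 2.2. Entropy Regularization

**Definition 1 (Gibbs Plan).** *A Gibbs plan on $\mathcal N\subset X_\ell\times X_\ell$ with parameter $\varepsilon>0$ is a probability matrix that vanishes outside $\mathcal N$ and has the form*
$$P(x,y)=\exp\big((\alpha(x)+\beta(y)-c(x,y))/\varepsilon\big),\qquad(x,y)\in\mathcal N.$$
*It is accurate if its row and column sums lie between $1-\ell$ and $1+\ell$ times the corresponding entries of $\mu^\ell$ and $\nu^\ell$.*

The Sinkhorn iterates restricted to $\mathcal N$ are Gibbs plans. They eventually become accurate if $\mathcal N$ supports a coupling of $\mu^\ell$ and $\nu^\ell$ [6]. The *entropic plan at level $\ell$* is the unique Gibbs plan on all pairs with marginals exactly $\mu^\ell,\nu^\ell$ [24].

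## 3. Entropic Transport Restricted on a Subset

In this section and the next, constants depend only on $d$, $p$ and $\Lambda$. We treat coarsening, regularization and early stopping together through one notion of approximate optimality.

**Definition 2 (Approximate Dual Solution).** *Let $s\ge\ell$. Vectors $\alpha,\beta$ on $X_\ell$ form an $s$-approximate dual solution if the following hold.*

*(i) $\alpha(x)+\beta(y)\le c(x,y)$ for all $x,y\in X_\ell$.*

*(ii) Some probability matrix is supported on the pairs with $c(x,y)-\alpha(x)-\beta(y)\le s^q$. Its marginals are positive and lie entrywise between $1-s$ and $1+s$ times $\mu^\ell$ and $\nu^\ell$.*

**Theorem 1.** *Let $p>1$ and let both images have contrast at most $\Lambda$. Every $s$-approximate dual solution satisfies*
$$\max_{x,y\in X_\ell}|\alpha(x)+\beta(y)-\varphi(x)-\psi(y)|\le C\,(s^{q-1}\log N+s^q).$$

The proof tests the marginal conditions against exponentials of the difference of two potentials and then applies a Poincaré inequality. This use of exponentials is familiar from concentration of measure [12].

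The potentials of a restricted problem need not satisfy (i) on deleted pairs. The next theorem removes that obstacle. Define
$$B(\ell,\varepsilon)=C_1\big(\ell+(\varepsilon\log N)^{1/q}\big)^{q-1}\log N,\tag{1}$$
where $C_1=C_1(d,p,\Lambda)$ is sufficiently large.

**Theorem 2.** *Under the assumptions of Theorem 1, let $0<\varepsilon\le1/\log N$ and $B=B(\ell,\varepsilon)$. Suppose that $\mathcal N$ contains every pair in $X_\ell\times X_\ell$ with $r\le2B$. Then every accurate Gibbs plan $P$ on $\mathcal N$ satisfies*
$$\big|\varepsilon\log(1/P(x,y))-r(x,y)\big|\le B\qquad\text{for all }(x,y)\in\mathcal N.$$

Taking all pairs, $\ell=h$ and $p\ge2$, we find that the entropic potentials lie uniformly within $\tilde O(h+\sqrt\varepsilon)$ of the optimal ones, up to an additive constant.

## 4. Keeping the Optimal Support in the Multi-Scale Scheme

Algorithm 1 is the nested scheme of [5], with the cost evaluated at cell centers and a threshold that may depend on the stage. The kernel test in [5] is equivalent to a threshold on the entries of the plan.

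**Algorithm 1** Nested Truncation

Input: nonincreasing cell sizes $\ell_0,\dots,\ell_K$, nonincreasing parameters $\varepsilon_0,\dots,\varepsilon_K\in(0,1/\log N]$, and thresholds $\theta_0,\dots,\theta_K$.

1. Set $\mathcal N_0=X_{\ell_0}\times X_{\ell_0}$.
2. For $k=0,\dots,K$:
   - Compute an accurate Gibbs plan $P_k$ on $\mathcal N_k$ with parameter $\varepsilon_k$.
   - Keep $\mathcal M_k=\{(x,y):P_k(x,y)\ge\theta_k\}$.
   - If $k<K$, let $\mathcal N_{k+1}$ consist of the cell pairs at level $\ell_{k+1}$ that lie inside a pair of $\mathcal M_k$.
3. Output $\mathcal M_K$.

**Theorem 3.** *Let $p>1$ and let both images have contrast at most $\Lambda$. Suppose that*
$$\varepsilon_k\log(1/\theta_k)\ge4B(\ell_k,\varepsilon_k)\qquad\text{for all }k.\tag{2}$$
*Then every restricted problem in Algorithm 1 is feasible. Each $\mathcal M_k$ contains every pair of cells between which some optimal plan of the original images moves mass. If $\ell_K=h$, the OT problem restricted to $\mathcal M_K$ has exactly the same optimal plans as the full problem.*

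**Corollary 1.** *Suppose also that $p=2$ and that equality holds in (2). With $n_k=\ell_k^{-d}$,*
$$|\mathcal M_k|\le C\,n_k^2\,B(\ell_k,\varepsilon_k)^{d/2}.$$
*In particular, $|\mathcal M_k|\le Cn_k^{3/2}(\log N)^{d/2}$ when $\varepsilon_k\le\ell_k^2/\log N$.*

With such parameters, a schedule that starts at $\ell_0=1/2$ and at most halves the cell size at each stage stores $\tilde O(N^{3/2})$ pairs throughout.

**Remark 1.** These statements concern the correctness and size of the subsets, not the number of Sinkhorn iterations. For $p=2$ there is also an exact flow formulation with $O(N^{1+1/d})$ arcs [1, 13]. It uses auxiliary nodes and does not restrict the plan to a subset of pairs.

## 5. Worst-Case Images

For $p=2$ and $\varepsilon$ close to $\ell^2$, condition (2) asks for a threshold of roughly $\exp(-1/\ell)$. We now show that thresholds of nearly this size are necessary.

Let $d=p=2$, and fix $\gamma\in(0,1)$ and $j\ge2$. For a pixel size $h$, put $R=h^{1/j}$. Constants in this section depend only on $\gamma$, $j$ and $\Lambda$.

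**Definition 3 (Deceptive Plan).** *An entropic plan $P$ with parameter $\varepsilon$ is deceptive with constant $c_*>0$ if the following hold for every threshold $\theta>0$.*

*(i) If $\varepsilon\log(1/\theta)<R^2/4$, every coupling of the images supported inside the cell pairs with $P\ge\theta$ costs at least $(1+c_*R^{2\gamma})\,\mathrm{OPT}$, and $\mathrm{OPT}>0$.*

*(ii) Otherwise, at least a fraction $c_*R^2$ of all cell pairs satisfy $P\ge\theta$.*

In case (i), no later computation on the retained pairs can remove the error.

### 5.1. Truncation at a Coarse Level

**Theorem 4.** *Let $\Lambda>\cot^2(\pi\gamma/4)$. There is $c_*>0$ such that, for all sufficiently small $h$, there are two images of contrast at most $\Lambda$ and a cell size $\ell\asymp R^{2-\gamma}$ with the following property. For every $0<\varepsilon\le100\,\ell^2\log N$, the entropic plan at level $\ell$ is deceptive with constant $c_*$.*

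With $n=\ell^{-2}$ cells, a threshold that preserves an optimal plan must therefore keep
$$\Omega\big(n^{\,2-1/(2-\gamma)}\big)$$
pairs. Every $\Lambda>1$ admits some $\gamma<1$, and then the exponent exceeds one. For $\Lambda=255$ we may take $\gamma=0.08$, which gives an exponent above $1.47$. As $\Lambda\to\infty$, the exponent approaches the $3/2$ of Corollary 1.

In the first image, the intensity depends only on the angle around one point, where two bright sectors meet. The second image differs from it inside some distant cells, with the cell masses unchanged. This hidden difference drives a flow that concentrates at the junction. The concentration comes from Kellogg's singular solution for a checkerboard conductor [14]; see also [21]. The limiting relation $R\approx\sqrt\ell$ agrees with the planar displacement bound of Bouchitté, Jimenez and Rajesh [3].

### 5.2. Truncation at Full Resolution

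**Theorem 5.** *Let $\Lambda>5\cot^2(\pi\gamma/4)$. There is $c_*>0$ such that, for all sufficiently small $h$, there are two images of contrast at most $\Lambda$ and a parameter $\varepsilon\asymp R^{4-2\gamma}\log N$ for which the entropic plan on the pixel grid is deceptive with constant $c_*$.*

Here safety requires
$$\varepsilon\log(1/\theta)=\Omega\big((\varepsilon/\log N)^{1/(2-\gamma)}\big).$$
Since $\gamma$ may be small and $j$ large, the exponent $1/2$ of $\varepsilon$ in Theorems 2 and 3 cannot be improved for all contrast bounds at once. The flow is now driven by fine stripes, shifted by a quarter period between the two images. The Gaussian kernel averages the stripes away, but the unregularized problem responds to them.

## 6. Conclusion

For images of bounded contrast and every $p>1$, nested truncation retains all optimal plans once the threshold satisfies (2). For the quadratic cost in the plane, the resulting exponent $3/2$ is the best one valid for all contrast bounds. A linear-size guarantee on this class thus requires something other than permanent deletion by one threshold per stage.

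The lower bounds do not apply to thresholds that vary with position, or to methods that restore deleted pairs. The exact exponent for a fixed contrast, and the case $p=1$, remain open.

## Appendix A. Proof of Theorem 1

Let $Q'=[-1,2]^d$. There is $L=L(d,p)\ge1$ such that, for $z,z'\in Q'$ and $y\in Q$,
$$|\nabla_zc(z,y)|\le L,\qquad |c(z',y)-c(z,y)-\nabla_zc(z,y)\cdot(z'-z)|\le L|z'-z|^q.$$
Consider a function
$$f(z)=\min_{y\in\mathcal Y}\,[c(z,y)-k(y)],\qquad z\in Q',$$
where $\mathcal Y\subset Q$ is compact and $k$ is continuous. It is $L$-Lipschitz. Taking a minimizing $y$ at $z$ gives a vector $v$ such that
$$f(z')\le f(z)+v\cdot(z'-z)+L|z'-z|^q\qquad\text{for all }z'\in Q'.\tag{3}$$

The following lemma compares two solutions that share one marginal.

**Lemma 1.** *For $i=1,2$, let $\varphi_i(z)=\min_{y\in\mathcal Y_i}[c(z,y)-\psi_i(y)]$ be as above, and let $s\ge\ell$. Suppose that random points $Z_1\in X_\ell$, $X\in X_h$ and $Y\in\mathcal Y_1\cap\mathcal Y_2$ satisfy, almost surely,*
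$$c(Z_1,Y)-\varphi_1(Z_1)-\psi_1(Y)\le s^q,\qquad c(X,Y)=\varphi_2(X)+\psi_2(Y).$$
*Let $Z_2\in X_\ell$ be the center of the cell containing $X$, and let $m_i$ be the law of $Z_i$. If $m_2$ has contrast at most $\Lambda$ and $|m_1-m_2|\le s\,m_2$ entrywise, then*
$$\operatorname{osc}(\varphi_2-\varphi_1)\le Cs^{q-1}\log N.$$

*Proof.* Let $\eta\le1/(2d)$ be a small constant, to be fixed below. Until it is fixed, the constants $C$ do not depend on it. Let $t$ be the least power of two with $t\ge s/\eta$. If $t>1$, then $s>\eta$ and the Lipschitz bound proves the lemma. So assume $t\le1$. Then $t$ is a multiple of $\ell$, and $t\ge2d\ell$ and $s\le1/2$.

Put $w=\varphi_2-\varphi_1$. For $z\in X_\ell$, define
$$\Delta_jf(z)=2f(z)-f(z+te_j)-f(z-te_j),$$
$$H(z)=\sum_{i=1}^2\sum_{j=1}^d\big(\Delta_j\varphi_i(z)+3Lt^q\big),\qquad g(z)=\max_{j,\pm}\big(w(z\pm te_j)-w(z)\big)_+ .$$
By (3), each term of $H$ is at least $Lt^q$. Thus $H$ dominates each of its terms, and $H\ge2Lt^q$. Also $g,H\le Ct$.

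*Step 1: a lower bound for $w(X)$.* Let $D(z)=c(z,Y)-\varphi_1(z)-\psi_1(Y)\ge0$. For every $z\in Q'$,
$$w(z)\le D(z)+\psi_1(Y)-\psi_2(Y),$$
with equality at $z=X$. Hence $w(X)\ge w(z)-D(z)$ for every $z$. Moreover,
$$D(Z_1+te_j)+D(Z_1-te_j)\le2s^q+2Lt^q+\Delta_j\varphi_1(Z_1)\le2H(Z_1).$$
Both terms on the left are nonnegative, and $D(Z_1)\le2H(Z_1)$ as well. Therefore
$$w(X)\ge(w+g-2H)(Z_1).\tag{4}$$

*Step 2: an upper bound for $w(X)$.* Write $X=Z_2+\sum_ja_j(z_j-Z_2)$, where $z_j=Z_2\pm te_j$ and $a_j\ge0$. Then $\sum_ja_j\le d\ell/(2t)\le1/2$ and $|X-Z_2|\le t$.

Let $v$ be the vector in (3) for $\varphi_2$ at $Z_2$. Applying (3) with $z'=2Z_2-z_j$ gives
$$v\cdot(z_j-Z_2)\le\varphi_2(z_j)-\varphi_2(Z_2)+H(Z_2).$$
Applying it with $z'=X$ then gives
$$\varphi_2(X)\le\varphi_2(Z_2)+\sum_ja_j\big[\varphi_2(z_j)-\varphi_2(Z_2)\big]+\tfrac12H(Z_2)+Lt^q.$$
Next apply (3) to $\varphi_1$ at $X$, and average over $z'\in\{Z_2,z_1,\dots,z_d\}$ with the weights that represent $X$. The linear terms cancel, so
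$$\varphi_1(X)\ge\varphi_1(Z_2)+\sum_ja_j\big[\varphi_1(z_j)-\varphi_1(Z_2)\big]-4Lt^q.$$
Subtracting the last two inequalities,
$$w(X)\le(w+g/2+3H)(Z_2).\tag{5}$$

*Step 3: exponential weights.* Let $\lambda=\pm\eta t^{1-q}$, and put $U=e^{\lambda w}$ and $\Phi(\xi)=e^{\lambda\xi}/\lambda$. For either sign, $\Phi$ is increasing. Since $|\lambda|t\le\eta$, we may take $\eta$ so small that all the shifts of size $O(t)$ used below change $\Phi'$ by a factor of at most two.

Apply $\Phi$ to (4) and (5) and take expectations. With sums running over $X_\ell$,
$$\sum m_1\Phi(w+g-2H)\le\sum m_2\Phi(w+g/2+3H)\le\sum m_1\Phi(w+g/2+3H)+\frac{2s}{|\lambda|}\sum m_2U.$$
By the mean value theorem,
$$\Phi(w+g-2H)-\Phi(w+g/2+3H)\ge U\,(g/4-10H).$$
Both $m_1$ and $m_2$ are within constant factors of the uniform law. Consequently,
$$\sum Ug\le C\sum UH+\frac{Cs}{|\lambda|}\sum U.\tag{6}$$

*Step 4: the variation of $U$.* Let $T$ be the sum of $|U(z+te_j)-U(z)|$ over all $j$ and all $z$ with both points in $X_\ell$. Assigning each pair to its endpoint with the smaller value of $w$ gives
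$$T\le C|\lambda|\sum Ug.\tag{7}$$

Consider a maximal progression of step $te_j$ in $X_\ell$. It has $n=1/t$ points. Let $U_1,\dots,U_n$ be the values of $U$ along it, and let $T'=\sum_k|U_{k+1}-U_k|$. The first differences of $\varphi_i$ are at most $Lt$ in absolute value. Summation by parts along the progression therefore gives
$$\sum U\Delta_j\varphi_i\le Lt\,(U_1+U_n+T')\le Lt\Big(2t\sum_kU_k+3T'\Big).$$
Summing over all progressions and using $t^2\le t^q$,
$$\sum UH\le C\Big(tT+t^q\sum U\Big).\tag{8}$$

Combine (6)–(8) with $|\lambda|t\le\eta$, $|\lambda|t^q=\eta t$ and $s\le\eta t$. The result is $T\le C\eta\,(T+t\sum U)$. We now fix $\eta$ so small that
$$T\le\frac t{10}\sum U.$$

*Step 5: the oscillation of $w$.* The set $X_\ell$ is a disjoint union of translates of a grid with spacing $t$ and $t^{-d}$ points. On at least one translate $\mathcal G$, the corresponding variation satisfies $T_{\mathcal G}\le\frac t{10}\sum_{\mathcal G}U$. Let $\bar U$ be the mean of $U$ on $\mathcal G$. Averaging over one coordinate at a time gives
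$$\sum_{\mathcal G}|U-\bar U|\le t^{-1}T_{\mathcal G}\le\frac1{10}\sum_{\mathcal G}U.$$
Hence $U\ge\bar U/2\ge\frac12t^d\max_{\mathcal G}U$ on at least four fifths of $\mathcal G$.

For $\lambda>0$, this says that $w$ is within $\log(2t^{-d})/|\lambda|$ of its maximum over $\mathcal G$ on four fifths of $\mathcal G$. For $\lambda<0$, it gives the same statement about the minimum, on a possibly different translate. The two translates differ by a vector of length at most $t\sqrt d$, so some pair of corresponding points has both properties. Every point of $Q$ is within $t\sqrt d$ of each translate, and $w$ is Lipschitz. Thus
$$\operatorname{osc}w\le\frac{2\log(2t^{-d})}{|\lambda|}+Ct\le Cs^{q-1}\log N.\qquad\square$$

**Proof of Theorem 1.** Let $P$ be the matrix in Definition 2, with second marginal $\tilde\nu$. Put
$$\varphi_1(z)=\min_{y\in X_\ell}\,[c(z,y)-\beta(y)].$$
Every row and every column contains a pair with $c-\alpha-\beta\le s^q$. Therefore, for $x,y\in X_\ell$,
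$$0\le\varphi_1(x)-\alpha(x)\le s^q,\qquad 0\le\min_{z\in Q}\,[c(z,y)-\varphi_1(z)]-\beta(y)\le s^q.\tag{9}$$

Let $P'$ be an optimal plan between $\mu$ and $\tilde\nu$, with conjugate potentials $\varphi',\psi'$. Let $B_0$ denote the bound in Lemma 1. Glue $P$ and $P'$ along their common marginal $\tilde\nu$. The lemma gives $\operatorname{osc}(\varphi'-\varphi_1)\le B_0$.

Next glue $P'$ and an optimal plan between $\mu$ and $\nu$ along $\mu$. The lemma, with the two variables exchanged, gives $\operatorname{osc}(\psi-\psi')\le B_0$. Conjugation does not increase the oscillation of a difference, so $\operatorname{osc}(\varphi-\varphi')\le B_0$.

Hence $|\varphi_1-\varphi-k|\le2B_0$ on $Q$ for some constant $k$. By (9) and conjugacy, both $|\alpha-\varphi-k|$ and $|\beta-\psi+k|$ are at most $2B_0+s^q$. Adding these bounds proves the theorem. $\square$

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

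**Proof of Theorem 2.** For $\tau\in(0,1]$, multiply the entries of the kernel $e^{-c/\varepsilon}$ outside $\mathcal N$ by $\tau$. Scale this positive matrix to the marginals of $P$. The resulting plan $P^\tau$ equals $e^{-r^\tau/\varepsilon}$ on $\mathcal N$ and $\tau e^{-r^\tau/\varepsilon}$ elsewhere, where
$$r^\tau(x,y)=c(x,y)-\alpha^\tau(x)-\beta^\tau(y).$$
The plan is the unique minimizer of a strictly convex objective that depends continuously on $\tau$. Hence
$$e(\tau)=\max_{X_\ell\times X_\ell}|r^\tau-r|$$
is continuous on $(0,1]$.

We claim that $r^\tau\ge0$ implies $e(\tau)\le B$. Delete from $P^\tau$ the entries with $r^\tau>A\varepsilon\log N$. Each is at most $N^{-A}$, while every row and column sum is at least $1/(2\Lambda N)$. For a large enough constant $A$, each row and column loses at most a fraction $\ell/2$ of its mass. After renormalization, the marginals are positive and have relative error at most $2\ell$. Thus $(\alpha^\tau,\beta^\tau)$ is an $s$-approximate dual solution with
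$$s=2\ell+(A\varepsilon\log N)^{1/q}.$$
This $s$ is bounded by a constant, so Theorem 1 proves the claim when $C_1$ is large enough.

On $\mathcal N$ we always have $r^\tau\ge0$, because $P^\tau\le1$. For $\tau=1$ the same holds on all pairs, so $e(1)\le B$. If $e(\tau)\le2B$, then $r^\tau\ge r-2B>0$ outside $\mathcal N$, and the claim gives $e(\tau)\le B$. Thus $e$ takes no value in $(B,2B]$. By continuity, $e\le B$ on $(0,1]$.

Along a sequence $\tau\to0$, the matrices $r^\tau$ converge to a matrix $r^0=c-\alpha^0-\beta^0$ with $|r^0-r|\le B$. The plans converge to the Gibbs plan $P^0=e^{-r^0/\varepsilon}$ on $\mathcal N$, which has the same marginals as $P$. On $\mathcal N$, the difference $\log P-\log P^0$ is a function of $x$ plus a function of $y$. Therefore
$$\sum_{\mathcal N}(P-P^0)(\log P-\log P^0)=0,$$
which forces $P=P^0$. $\square$

**Proof of Theorem 3.** Write $B_k=B(\ell_k,\varepsilon_k)$ and
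$$\mathcal Z_k=\{(x,y)\in Q\times Q:r(x,y)\le2B_k\}.$$
These sets decrease with $k$. Since $r$ is Lipschitz and $C_1$ is large, $r$ varies by at most $B_k$ on each cell pair at level $\ell_k$.

We show by induction that $\mathcal N_k$ contains every cell pair meeting $\mathcal Z_k$. This is clear for $k=0$. Suppose it holds for $k$. Then $\mathcal N_k$ supports the coarsening of any optimal plan, so the restricted problem is feasible. Theorem 2 applies as well. At the center of a cell pair meeting $\mathcal Z_k$ we have $r\le3B_k$, and hence $\varepsilon_k\log(1/P_k)\le4B_k$. By (2), that pair belongs to $\mathcal M_k$.

Since $\mathcal Z_{k+1}\subset\mathcal Z_k$, the induction continues. Every optimal plan is supported in every $\mathcal Z_k$, which proves the theorem. $\square$

**Proof of Corollary 1.** By Theorem 2, $r\le5B_k$ on $\mathcal M_k$. We count these pairs using Minty's change of variables [16, 18]. If $(x,y)$ and $(x',y')$ lie in $\mathcal M_k$ and $x+y=x'+y'$, then
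$$2|x-x'|^2=r(x,y)+r(x',y')-r(x,y')-r(x',y)\le10B_k.$$
There are at most $2^dn_k$ values of $x+y$. Each occurs for at most $(1+2\sqrt{5B_k}/\ell_k)^d$ pairs. Since $B_k\ge\ell_k^2$, the first bound follows. The second follows from (1). $\square$

## Appendix C. Proofs of Theorems 4 and 5

Place the origin at the center of $Q$. We use unnormalized intensities $u,v$, constant on each pixel, so that pixel $x$ has mass $h^2u(x)$. Normalization multiplies all masses and costs by one factor, which is bounded above and below.

Fix $\kappa>\cot^2(\pi\gamma/4)$, with $\kappa<\Lambda$ for Theorem 4 and $5\kappa<\Lambda$ for Theorem 5.

### C.1. The Angular Profile

**Lemma 2.** *There are a smooth, even, $\pi$-periodic function $\rho:\mathbb R\to[1,\kappa]$, equal to $\kappa$ near $0$, and a smooth $2\pi$-periodic function $G$ such that*
$$(\rho G')'=-\gamma^2\rho G,\qquad G(0)=1/\gamma,\qquad G'(0)=0.$$

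*Proof.* For a weight $\rho$, consider the first Sturm–Liouville eigenvalue [8]
$$\min_{G(\pi/2)=0}\ \frac{\int_0^{\pi/2}\rho\,G'^2}{\int_0^{\pi/2}\rho\,G^2}.$$
It equals $1$ for a constant weight.

Define $\gamma'\in(0,\gamma)$ by $\kappa=\cot^2(\pi\gamma'/4)$. Take the weight $\kappa$ on $[0,\pi/4]$ and $1$ on $[\pi/4,\pi/2]$. On these two intervals, take the functions
$$\cos(\gamma't)\qquad\text{and}\qquad\sqrt\kappa\,\sin\big(\gamma'(\pi/2-t)\big).$$
Their values and weighted derivatives agree at $\pi/4$, so the quotient equals $\gamma'^2$.

Smoothing the step gives a weight of the required kind with eigenvalue below $\gamma^2$. By continuity, some convex combination of that weight and the constant $\kappa$ has eigenvalue exactly $\gamma^2$. Its minimizer solves the equation, with $G'(0)=0$ and $G(0)\ne0$. Rescale it, and extend it evenly about $0$ and oddly about $\pi/2$. $\square$

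Regard $\rho$ and $G$ as functions of the polar angle of $z$. Put
$$\zeta_0=|z|^{-\gamma}G,\qquad\zeta_0^*=-\gamma^{-1}|z|^{-\gamma}\rho G'.$$
With $\nabla^\perp=(-\partial_2,\partial_1)$, Lemma 2 gives
$$\rho\nabla\zeta_0=\nabla^\perp\zeta_0^*,\qquad\nabla\zeta_0(1,0)=-e_1.$$

Choose a smooth radial cutoff $\vartheta$ that equals $1$ for $4R\le|z|\le1/4$ and vanishes for $|z|\le2R$ and for $|z|\ge2/5$. We may require $|D^k\vartheta|\le C|z|^{-k}$ for $k\le2$. Set
$$\zeta=\vartheta\zeta_0,\qquad V=\nabla^\perp(\vartheta\zeta_0^*).$$
The field $V$ is divergence-free, and
$$|\nabla\zeta|+|V|\le C|z|^{-1-\gamma},\qquad|D^2\zeta|+|DV|\le C|z|^{-2-\gamma}.\tag{10}$$
From now on, the constants $C$ depend only on $\rho$ and $\gamma$.

### C.2. A Necessary Condition for Short Plans

Call a coupling *short and nearly optimal* if it is supported on $|x-y|\le R$ and its cost $E$ is at most $\mathrm{OPT}+R^4$. Let $b(z)$ be its conditional mean displacement from the pixel containing $z$.

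**Lemma 3.** *If $1/5\le u,v\le2\kappa$, every short and nearly optimal coupling satisfies*
$$\left|\int\zeta\,(v-u)-\int(u-\rho)\,\nabla\zeta\cdot b\right|\le C\big(R^{2-\gamma}+\sqrt E\big).\tag{11}$$

*Proof.* We have $|b|\le R$ and $\int|b|^2\le5E$. Let $\bar r(x)$ be the conditional mean of $r(x,y)$ given $x$. Then $h^2\sum_x\bar r(x)\le5R^4$. Averaging the inequality $\varphi(z')\le|z'-y|^2-\psi(y)$ over the conditional law of $y$ gives
$$\varphi(z')\le\varphi(x)+\bar r(x)+|z'-x|^2-2(z'-x)\cdot b(x).\tag{12}$$

We also need the midpoint estimate
$$h^2\sum_x\varphi(x)-\int_Q\varphi\le Ch^2.\tag{13}$$
To see it, extend $\varphi$ by its defining minimum and let $f=|z|^2-\varphi$. This function is convex, and it is Lipschitz near $Q$. Its average over pixel $x$ exceeds $f(x)$ by at most the sum of its two axial second differences of step $h$. These differences telescope along rows and columns to a bounded total, which proves (13).

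Let $\Psi$ be the flow of $V$ for time $\pm\tau$. Here $\tau$ is a small constant times $R^{2+\gamma}$, chosen so that $\tau\|V\|_\infty\le R$. The map $\Psi$ preserves $Q$ and its area measure, and it fixes the disc $|z|\le2R$. By (10),
$$|\Psi z-z|\le C\tau|z|^{-1-\gamma},\qquad|\Psi z-z\mp\tau V(z)|\le C\tau^2|z|^{-3-2\gamma}.$$
Consequently,
$$\int|\Psi z-z|^2+R\int|\Psi z-z\mp\tau V|\le C\tau^2R^{-2\gamma}\le CR^4.$$

In (12), take $z'=\Psi z$ for $z$ in pixel $x$, and integrate over $Q$. We have $\int\varphi\circ\Psi=\int\varphi$, and $z-x$ has mean zero on each pixel. Using (13) and $h\le R^2$, we obtain $\pm\tau\int V\cdot b\le CR^4$. Thus
$$\left|\int V\cdot b\right|\le CR^{2-\gamma}.$$

The field $\rho\nabla\zeta-V$ vanishes for $4R\le|z|\le1/4$. It is $O(R^{-1-\gamma})$ for $|z|<4R$ and $O(1)$ for $|z|>1/4$. Therefore
$$\left|\int\rho\nabla\zeta\cdot b\right|\le C\big(R^{2-\gamma}+\sqrt E\big).$$

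Finally, add the same uniform pixel offset to both endpoints of the coupling. The new marginals have densities $u$ and $v$, and the displacements are unchanged. Taylor's formula and (10) give
$$\left|\int\zeta(v-u)-\int u\nabla\zeta\cdot b\right|\le CR^2\int_{|z|>R}|z|^{-2-\gamma}\le CR^{2-\gamma}.$$
The last two estimates imply (11). $\square$

### C.3. Parameters and Thresholds

Both constructions perturb the profile with amplitude $a$ on the square
$$S=x_0\big([1,1+\delta]\times[0,\delta]\big),$$
where $\delta$ and $x_0$ are small powers of two. For small $\delta$, the profile equals $\kappa$ on a neighborhood of $S$. Put $\Gamma=x_0^{-1-\gamma}$. For small $h$,
$$|\nabla\zeta+\Gamma e_1|\le C\delta\,\Gamma\quad\text{on }S,\qquad\Gamma\sqrt{|S|}=\delta x_0^{-\gamma}.\tag{14}$$

Let $\ell$ be the power of two in $[MR^{2-\gamma},2MR^{2-\gamma})$. We choose $a$ and $\delta$ small, then $x_0$ small, and then $M$ large. The symbols $O(\cdot)$ and $o(\cdot)$ below refer to $h\to0$ with these four parameters fixed. Note that
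$$h\le R^2=o(\ell),\qquad\ell\log N=o(R).$$

**Lemma 4.** *Suppose that $0<\mathrm{OPT}=O(\ell^2)$ and that no coupling is short and nearly optimal. Let $P$ be an entropic plan on cells of side at most $\ell$, with $\varepsilon\le100\,\ell^2\log N$. If*
$$N^{-5}e^{-|x-y|^2/\varepsilon}\le P(x,y)\le e^{-|x-y|^2/\varepsilon}\tag{15}$$
*for all pairs, then $P$ is deceptive for small $h$, with a constant independent of $h$ and $\varepsilon$.*

*Proof.* If $\varepsilon\log(1/\theta)<R^2/4$, the centers of every retained pair are less than $R/2$ apart. The pixel pairs inside it are then at most $R$ apart. Any coupling on these pairs costs more than $\mathrm{OPT}+R^4$. Since $R^4/\ell^2\asymp R^{2\gamma}$, property (i) follows.

Otherwise, all pairs with $|x-y|^2\le R^2/8$ are retained, because $R^2/(8\varepsilon)\ge5\log N$ for small $h$. These pairs form a fraction of order $R^2$, which gives (ii). $\square$

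### C.4. Proof of Theorem 4

Let $u$ consist of the pixel averages of $\rho$. In each cell of side $\ell$ inside $S$, let $v=u+a$ on the left half and $v=u-a$ on the right half. Elsewhere, let $v=u$. For small $a$, both images have contrast at most $\Lambda$. Moving mass between the two halves of each cell shows that
$$0<\mathrm{OPT}\le\ell^2|S|.$$

Suppose that a short and nearly optimal coupling exists. Then $E\le2\ell^2|S|$ for small $h$. By (14), for small $\delta$,
$$\int\zeta(v-u)\ge a\Gamma\ell|S|/8.$$
On the support of $\zeta$ we have $|u-\rho|\le Ch/|z|$. Hence the second integral in (11) has absolute value at most $ChR^{1-\gamma}\le CR^{2-\gamma}$. Dividing (11) by $\ell$ gives
$$a\Gamma|S|/8\le C\big(M^{-1}+\sqrt{|S|}\big).$$
By (14), this is false if $x_0$ is small enough and then $M$ is large enough. So no such coupling exists.

The two images have the same masses on the $n=\ell^{-2}$ cells. By uniqueness, their entropic plan at that level is symmetric:
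$$P(x,y)=A(x)A(y)e^{-|x-y|^2/\varepsilon}.$$
The diagonal entries give $A\le1$. Each row sum is at least $1/(\Lambda n)$, so $A\ge1/(\Lambda n^2)$. Thus (15) holds for small $h$, and Lemma 4 completes the proof. $\square$

### C.5. Proof of Theorem 5

We prescribe the entropic plan and take its marginals as the images.

*The construction.* Let $\chi$ be a product of two smooth unimodal bumps, supported in $S$, with $0\le\chi\le1$ and $\int\chi^2\ge|S|/2$. At pixel centers, set
$$m_1=a\chi\cos(x_1/\ell),\qquad m_2=a\chi\sin(x_1/\ell),\qquad A_i=\sqrt\rho\,(1+m_i).$$
Extend these functions by constants on the pixels. Put $\varepsilon=100\,\ell^2\log N$, and let $k(z)$ be proportional to $e^{-|z|^2/\varepsilon}$, with sum one over $h\mathbb Z^2$. The matrix
$$h^2A_1(x)A_2(y)\,k(x-y)$$
has marginal intensities $u=A_1(k*A_2)$ and $v=A_2(k*A_1)$, where the convolution runs over the pixels of $Q$. After normalization, it is the entropic plan of these two images. It satisfies (15) for small $h$.

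*The marginals.* We first show that
$$k*m_i=O(\ell^{10}).\tag{16}$$
Write $\chi$ as a Fourier integral. The frequencies $|\xi|\ge1/(2\ell)$ contribute $O(\ell^{10})$, because $\chi$ is smooth and $|\hat k|\le1$. For the other frequencies, Poisson summation gives
$$|\hat k(\xi\pm e_1/\ell)|\le e^{-\varepsilon/(16\ell^2)}+O(e^{-\varepsilon/h^2})=O(\ell^{10}).$$
This proves (16).

Let $u_0=\sqrt\rho\,(k*\sqrt\rho)$ at pixel centers. Since $\rho=\kappa$ near $S$, we have $u_0=\kappa+O(\ell^{10})$ on $S$. Therefore
$$u=u_0+\kappa m_1+O(\ell^{10}),\qquad v=u_0+\kappa m_2+O(\ell^{10}).\tag{17}$$
At every pixel, at least $1/4-o(1)$ of the kernel mass lies in $Q$. Hence $1/4-o(1)\le u_0\le\kappa$. For $a\le1/5$ and small $h$, both images have contrast at most $5\kappa$ and satisfy the bounds in Lemma 3.

The first moment of $k$ is at most $C\sqrt\varepsilon$, and $|\nabla\rho|\le C/|z|$. It follows that
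$$|u_0-\rho|\le C\sqrt\varepsilon/|z|\qquad\text{on the support of }\zeta.\tag{18}$$

*The optimal cost.* We use a standard consequence of repeated summation by parts and $h=o(\ell)$. Let $F$ be supported in $S$, with derivatives of all orders bounded independently of $h$. Then the Riemann sums of $Fe^{ix_1/\ell}$ and $Fe^{2ix_1/\ell}$ along any pixel row are $O(\ell^{10})$.

By this fact and (17), removing mass $O(\ell^{10})$ from each image makes the images agree outside $S$ and gives them equal row sums inside $S$. By Abel summation, the partial Riemann sums of $u-v$ along a row of $S$ are at most $Ca\ell$ in absolute value. The intensities are bounded below, so monotone transport within each row of $S$ moves mass by at most $Ca\ell+h$. The removed mass can be coupled at cost $O(\ell^{10})$. Since $u\ne v$, for small $h$ we obtain
$$0<\mathrm{OPT}\le Ca^2\ell^2|S|.$$

*Excluding short plans.* Suppose that a short and nearly optimal coupling exists. Then $E\le Ca^2\ell^2|S|$. The oscillatory sum estimate and (17) give $\int\zeta(v-u)=o(\ell)$. By (18),
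$$\left|\int(u_0-\rho)\nabla\zeta\cdot b\right|\le C\sqrt\varepsilon\,R^{1-\gamma}\le CR^{2-\gamma}.$$
Thus Lemma 3 implies
$$\left|\kappa\int m_1\nabla\zeta\cdot b\right|\le C\ell\big(M^{-1}+a\sqrt{|S|}\big)+o(\ell).\tag{19}$$

For a lower bound, test the marginals against $\omega(z)=\ell\chi(z)\sin(z_1/\ell)$. By (17),
$$h^2\sum_x\omega(v-u)=\tfrac12\kappa a\ell\int\chi^2+o(\ell)\ge\tfrac14a\ell|S|-o(\ell).$$
At pixel centers, $\nabla\omega=a^{-1}m_1e_1+O(\ell)$. For small $h$, we also have $\|D^2\omega\|_\infty\le2/\ell$, and $|u-\kappa|\le Ca$ on $S$. Taylor's formula along the coupling and the Cauchy–Schwarz inequality give
$$\left|h^2\sum_x\omega(v-u)-\frac\kappa a\int m_1b_1\right|\le Ca\sqrt{|S|E}+\frac{CE}\ell+o(\ell)\le Ca^2\ell|S|+o(\ell).$$
For sufficiently small $a$ and $h$, it follows that
$$\kappa\int m_1b_1\ge a^2\ell|S|/5.$$
By (14) and the Cauchy–Schwarz inequality, for sufficiently small $\delta$,
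$$\left|\kappa\int m_1\nabla\zeta\cdot b\right|\ge\Gamma a^2\ell|S|\,(1/5-C\delta)\ge\Gamma a^2\ell|S|/10.$$
Because $\Gamma\sqrt{|S|}=\delta x_0^{-\gamma}$, this contradicts (19) when $x_0$ is small enough, $M$ is large enough and $h$ is small. No coupling is therefore short and nearly optimal, and Lemma 4 completes the proof. $\square$
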